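# The Limits of Prioritization in Direct Preference Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model is aligned on several behaviors at once, some are learned ahead of others. Im and Li (2024) explained this effect for Direct Preference Optimization (DPO) through a *priority level*, which orders the behaviors after the first gradient step. We determine how unstable that order can be later in training. Consider last-layer DPO on $m$ equally weighted behaviors, run with a stable step size for normalized time $\tau$. The worst-case number of times that two behaviors exchange the lead by a fixed gap is of order
$$\min\Big\{\tau^{1/3},\ \sqrt{m\log(2+\tau/m^{3/2})},\ m\Big\}.$$
The upper bound holds for arbitrary bounded embeddings. The lower bound holds for every linearly independent pair of noiseless behaviors, whatever their priority gap, inside a separable dataset in dimension five. It follows from a construction that steers DPO through any prescribed sequence of models without changing the relative priority levels. In contrast, two noiseless behaviors trained alone never exchange the lead.

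## 1. Introduction

Preference learning is the standard way to align language models with human intentions (Christiano et al., 2017; Ouyang et al., 2022). Its datasets mix many behaviors, and training usually stops long before convergence. The behaviors that a deployed model exhibits therefore depend on the order in which they are learned.

Im and Li (2024) studied this order for DPO (Rafailov et al., 2023). They assigned each behavior a priority level, computed from the mean embeddings, and proved that it is proportional to the behavior's progress in the first update. In their experiments on pairs of behaviors, the loss of the higher-priority behavior also fell faster over the course of training. This suggests extending the guarantee to later steps. One might hope that the order persists, or at least that it changes only a few times, since the objective is convex and decreases at every step.

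In this paper, we find the strongest general guarantee of this kind. We count *priority reversals*, in which two behaviors exchange the lead by a fixed gap, and determine their worst-case number up to constants for every training time and every number of behaviors. The count first grows as the cube root of the training time, then as the square root of its logarithm, and finally saturates at the order of $m$. The reversals require no label noise, minibatch noise, large steps or feature learning.

Our contributions are as follows:

- We prove matching upper and lower bounds on the number of priority reversals (Theorem 4.1). The upper bound makes no distributional assumption beyond boundedness (Theorem 4.2).
- We show that additional behaviors can steer any given behaviors through an arbitrary learning schedule while preserving their relative priority levels (Theorem 4.3). For $k$ orthonormal behaviors, the schedule length is optimal in $k$ as well (Corollary 4.4).
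- We show that the effect depends on the mixture and on the objective. Two noiseless behaviors trained alone admit no reversal (Proposition 3.1), and a squared loss admits only $O(\log^2\tau)$ (Proposition 4.5).

## 2. Preliminaries

**Notations.** We write $\sigma(r)=1/(1+e^{-r})$ and $\ell(r)=-\log\sigma(r)$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices.

**Direct Preference Optimization.** For a prompt $x$ with preferred response $y_w$ and rejected response $y_l$, the *reward margin* is
$$r=\beta\Big(\log\frac{\pi_\theta(y_w|x)}{\pi_\theta(y_l|x)}-\log\frac{\pi_{\rm ref}(y_w|x)}{\pi_{\rm ref}(y_l|x)}\Big).$$
DPO minimizes the average of $\ell(r)$, starting from $\pi_\theta=\pi_{\rm ref}$.

We use the model of Im and Li (2024). The policy is $\mathrm{softmax}(W_Ug(x))$, the embedding map $g$ is fixed, and $W_U$ is trained by gradient descent with learning rate $\eta$. The data consist of equally large behaviors $B_1,\dots,B_m$. In each, half of the statements are positive (`Yes` is preferred to `No`) and half are negative.

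**Priority Levels.** Let $b_i$ be the mean embedding of the positive statements of $B_i$ minus that of its negative statements. Its length measures the *distinguishability* of $B_i$. With $\bar b=\frac1m\sum_i b_i$, the priority level of $B_i$ is
$$P_i=\frac{\bar b\cdot b_i}{\|\bar b\|\,\max_j\|b_j\|}.$$

**Normalized Dynamics.** Choose units in which $\|g(x)\|\le1/2$, and represent a positive or negative statement by $z=\pm2g(x)$. Then $\|z\|\le1$ and $b_i=\mathbb E_i z$, where $\mathbb E_i$ averages over $B_i$. Training takes the form (Appendix A.1)
$$w_{t+1}=w_t-h\nabla L(w_t),\qquad w_0=0,\qquad L(w)=\frac1m\sum_{i=1}^m\mathbb E_i\,\ell(z\cdot w),\tag{1}$$
where $h=\eta\beta^2/2$ and $z\cdot w_t$ is the reward margin. We assume $0<h\le2$, which covers the step sizes in Theorem 4.1 of Im and Li (2024). A run of $T$ steps has *training time* $\tau=hT$.

We measure progress on $B_i$ by its *preference probability*
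$$p_i(t)=\mathbb E_i\,\sigma(z\cdot w_t).$$
A behavior is *noiseless* if all its statements have $z=b_i$. This is the case of two zero-variance clusters at $\pm b_i/2$. The loss of such a behavior is $-\log p_i(t)$.

## 3. A Case Study on Two and Three Behaviors

We start with the smallest mixtures. The prioritization experiments of Im and Li train two behaviors at a time. For noiseless pairs, their first-step conclusion extends to the whole run.

**Proposition 3.1.** *If $m=2$, both behaviors are noiseless, and $P_1>P_2$, then $p_1(t)>p_2(t)$ for all $t\ge1$.*

**Adding a Third Behavior.** Take noiseless behaviors with $b_1=(\frac13,0)$, $b_2=(0,\frac12)$ and $b_3=(1,0)$. Then $P_1/P_2=16/9$, so $B_1$ starts ahead of $B_2$. The margins $r_i=b_i\cdot w_t$ are updated by
$$r_1\leftarrow r_1+\tfrac h{27}\sigma(-r_1)+\tfrac h9\sigma(-3r_1),\qquad r_2\leftarrow r_2+\tfrac h{12}\sigma(-r_2).$$
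Both margins diverge, and the increments of $e^{r_1}$ and $e^{r_2}$ tend to $h/27$ and $h/12$. Hence $B_2$ eventually overtakes $B_1$.

**Observation on Learning Dynamics.** The early lead of $B_1$ came from the gradient of $B_3$, which fades once $B_3$ is learned. A larger mixture can supply and withdraw such help repeatedly. We next determine how many times it can do so.

## 4. Theoretical Insights

We first state the law for priority reversals (**Theorem 4.1**). We then give the two more general results behind it, an upper bound for arbitrary data (**Theorem 4.2**) and a matching construction (**Theorem 4.3**). All proofs are in Appendix A.

### 4.1 Setup

Fix $\varepsilon\in(0,1)$. Behaviors $B_1,B_2$ undergo $N$ *reversals with gap $\varepsilon$* if there are steps $t_0<\dots<t_N\le T$ at which $p_1-p_2$ has absolute value at least $\varepsilon$ and alternates in sign.

For noiseless behaviors, each reversal is a crossing of the two loss curves by at least $\varepsilon$. Conversely, suppose that the losses differ by $\varepsilon$ and the smaller one is at most $M$. Then the probabilities differ by at least $e^{-M}(1-e^{-\varepsilon})$. We are therefore counting fixed-gap crossings of loss curves within a bounded range.

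All our bounds use the function
$$\Phi(m,\tau)=\min\Big\{\tau^{1/3},\ \sqrt{m\log(2+\tau/m^{3/2})},\ m\Big\}.$$
When we enlarge the embedding space, the given behaviors are padded with zeros.

### 4.2 The Number of Priority Reversals

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$ and noiseless behaviors $B_1,B_2$ with linearly independent $b_1,b_2$. Let $N^*$ be the largest number of their reversals with gap $\varepsilon$ in $T$ steps, over all choices of the other $m-2$ behaviors. Then, for all $m\ge2$, $h\in(0,2]$ and $T\ge1$,*
$$c\,\Phi(m,\tau)-2\ \le\ N^*\ \le\ C\,\Phi(m,\tau).$$
*Here $C$ depends only on $\varepsilon$, and $c>0$ depends only on $\varepsilon,b_1,b_2$. The lower bound is attained by a noiseless, linearly separable dataset in $\mathbb R^5$. In that dataset, $P_1$ and $P_2$ equal their values for the pair alone, up to a common positive factor.*

**Interpretation.** The theorem has three regimes.

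| Training time | Order of the worst-case number of reversals |
|---|---|
| $\tau\le m^{3/2}$ | $\tau^{1/3}$ |
| $m^{3/2}\le\tau\le m^{3/2}e^m$ | $\sqrt{m\log(2+\tau/m^{3/2})}$ |
| $\tau\ge m^{3/2}e^m$ | $m$ |

For example, $B_1$ may be orthogonal to $B_2$ and a hundred times more distinguishable. With $h=1$, the two can still trade places $\Omega(\sqrt m)$ times in $O(m^{3/2})$ steps. Each time, one has preference probability at least $0.99$ and the other at most $0.01$. Meanwhile the total loss decreases at every step, and it tends to zero if training continues.

The policy's log-odds equal the reference log-odds plus $r/\beta$. For a fixed reference model and $\varepsilon$ close enough to one, the model's most likely answers therefore flip as well.

### 4.3 Learning Guarantees

The upper bound applies to any group of behaviors, noiseless or not.

**Theorem 4.2.** *Let $k\le m$ and $\varepsilon\in(0,1)$, and let $\rho>0$ satisfy $\rho\ge\big\|\frac1k\sum_{i\le k}\mathbb E_i zz^\top\big\|$. Suppose that steps $t_0<\dots<t_N\le T$ satisfy*
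$$\frac1k\sum_{i\le k}\big(p_i(t_j)-p_i(t_{j-1})\big)^2\ge\varepsilon^2\qquad(1\le j\le N).$$
*Then $N\le C_\varepsilon\,\Phi(m/k,\rho\tau)$, where $C_\varepsilon$ depends only on $\varepsilon$.*

**Interpretation.** One may always take $\rho=1$. The usual descent inequality bounds the length of the trajectory by $O(\sqrt\tau)$, which gives $O(\sqrt\tau)$ reversals. The exponent improves to $1/3$ because repeated reversals force the trajectory to bend, and gradient descent on a convex function must slow down in order to bend. The other two regimes arise because each tracked behavior makes up a $1/m$ share of the objective. Changing its preference probability by a constant requires the total loss to fall by order $1/m$, and quick changes also reduce the gradient norm.

### 4.4 Realizing Arbitrary Learning Schedules

**Theorem 4.3.** *For every $R\ge1$ and $\varepsilon\in(0,1]$ there is $c>0$ with the following property. Let $B_1,\dots,B_k$ be arbitrary behaviors in $\mathbb R^d$. Let $\kappa\ge1$ satisfy $\sum_{i\le k}\mathbb E_i|z_l|\le\kappa$ for every coordinate $l$. Let $m\ge2k$, and choose any points $w^{(1)},\dots,w^{(N)}\in[-R,R]^d$ with*
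$$1\le N\le c\,\Phi\big(m/(\kappa d),\ \tau/d\big).$$
*Then one can add $m-k$ noiseless behaviors in $\mathbb R^{d+3}$, with $\|b_i\|\le1$, such that:*

1. *There are steps $t_1<\dots<t_N\le T$ such that the first $d$ coordinates of $w_{t_j}$ are within $\varepsilon$ of $w^{(j)}$ in the maximum norm.*
2. *For $i\le k$, we have $m\,\bar b\cdot b_i=\sum_{j\le k}b_j\cdot b_i$. Thus the relative priority levels of the given behaviors are unchanged.*
3. *If some $w$ gives every statement of the given behaviors a positive margin, the same holds for the enlarged dataset.*

**Interpretation.** A behavior with a very negative margin contributes an almost constant gradient, and one with a very positive margin contributes almost none. We arrange helper behaviors in a row. As the three extra coordinates are learned, a window of negative margins moves along the row. The gradients of the helpers inside the window telescope, and their sum pulls the model to the next prescribed point.

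To visit $n$ points, about $n$ helpers are held at margins of order $-n$. This takes order $n^2$ behaviors and time of order $n^3$. Repeating the process $\nu$ times visits $n\nu$ points, with order $n^2\nu$ behaviors and time $n^3e^{O(\nu)}$. Optimizing over $n$ and $\nu$ gives all three regimes.

**Implication: Schedules for Many Behaviors.** A *schedule* is a sequence of sets $A_1,\dots,A_N\subseteq\{1,\dots,k\}$. A run *realizes* it if, at some steps $t_1<\dots<t_N\le T$, we have $p_i(t_j)\ge0.99$ for $i\in A_j$ and $p_i(t_j)\le0.01$ for the other $i\le k$.

**Corollary 4.4.** *There are absolute constants $c,C>0$ such that the following holds for any $k$ noiseless behaviors with orthonormal $b_i$. Every schedule of length $N\le c\,\Phi(m/k,\tau/k)$ is realized for some choice of the other $m-k$ behaviors. If consecutive sets differ in at least $k/4$ elements and $N>1+C\,\Phi(m/k,\tau/k)$, no choice realizes the schedule.*

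### 4.5 Comparison with the Squared Loss

Up to an additive constant, the second-order expansion of $\ell$ at zero is $(r-2)^2/8$. After rescaling the margin and the step size, this is also the IPO objective (Azar et al., 2024).

**Proposition 4.5.** *Replace $\ell(r)$ by $(r-2)^2/8$ in (1). Then, in any mixture, two noiseless behaviors undergo $O(\log^2(2+\tau/\varepsilon^2))$ reversals with gap $\varepsilon$.*

**Implication.** DPO can produce $N$ reversals in time $O(N^3)$, while the squared loss needs time $e^{\Omega(\sqrt N)}$. Linearizing the DPO gradient at initialization therefore misses most of the possible reversals.

## 5. Related Works

**Theoretical Analysis of Alignment.** The closest work is Im and Li (2024), from which we take the model and the priority level. Our results are consistent with their first-step statement and limit its extensions. Im and Li (2025) bound reward margins between linear functions of time, for orthogonal or nearly orthogonal value clusters and an initial phase of training. Corollary 4.4 shows that orthogonality among the behaviors of interest does not control their later progress when the rest of the mixture is unrestricted. Razin et al. (2025) explain how DPO can lower the likelihood of preferred responses. Lu and Jiang (2026) analyze interference between objectives, and Bhandari et al. (2026) measure forgetting under sequential DPO. To our knowledge, no earlier work determines how often the learning order can change on a fixed dataset.

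**Learning Dynamics.** Toneva et al. (2019) counted forgetting events empirically in networks trained by stochastic gradient descent. For logistic regression, Soudry et al. (2018) and Ji and Telgarsky (2018) characterize the asymptotics of gradient descent, whereas reversals concern the path. Oscillations under large step sizes are studied by Wu et al. (2024), Crawshaw and Liu (2026) and Wen et al. (2026). Our construction works for arbitrarily small steps.

**Complexity of Optimization Paths.** Gupta et al. (2021) bound the length of gradient trajectories, and Bolte and Pauwels (2022) construct smooth convex functions with pathological dynamics. Our construction must use a logistic objective with bounded features, and must be efficient in both sample count and time. The idea of prescribing a learning curve by designing the data appears in Chen et al. (2021), for test error as a function of dimension. The descent inequality and the monotonicity of the gradient norm, which start our upper bound, are standard.

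## 6. Conclusion and Outlook

Priority levels determine the learning order for one step in general, and for the whole run when two noiseless behaviors are trained alone. In larger mixtures, the best possible general guarantee is $O(\Phi(m,\tau))$ reversals, and any bounded schedule of a comparable length can occur. A comparison of two behaviors in isolation may therefore say little about their order within a mixture. It remains open which measurable properties of real mixtures rule out long sequences of reversals.

## Limitations

Our results concern full-batch training of the last layer, and we report no experiments. The construction is a worst case with very large constants. We do not claim sharp dependence on $\varepsilon$. The construction also needs some negatively correlated behaviors. If all behaviors are noiseless and all $b_i\cdot b_j\ge0$, every $p_i$ is nondecreasing, and at most $1/(2\varepsilon)$ reversals occur.

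## Impact Statement

This work is theoretical. It shows that a decreasing alignment loss does not certify that a learned behavior will stay learned, which supports evaluating important behaviors separately at each candidate checkpoint.

## A. Theoretical Proofs

### A.1 Loss and Gradient

The softmax normalization cancels in the reward margin, so only the `Yes` and `No` rows of $W_U$ change. Their updates are opposite. If $V$ is the change in the `Yes` row, the margin is $\beta V\cdot z$, and the gradient with respect to that row is the average of $\frac\beta2\ell'(\beta V\cdot z)z$. Setting $w=\beta V$ gives (1).

Write $\nabla_t=\nabla L(w_t)$ and $G_t=\|\nabla_t\|^2$. We have $L\ge0$, $L(0)=\log2$, $G_t\le1$ and $0\preceq\nabla^2L\preceq I/4$.

**Lemma A.1.** *The sequence $G_t$ is nonincreasing, and*
$$h\sum_{t\ge1}G_t\le1,\qquad G_t\le\frac1{ht},\qquad\|w_t\|^2\le2ht.\tag{2}$$
*For $s<t$, put $\Delta=h(t-s)$ and $\Gamma=G_s-G_t$. Then*
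$$\|w_t-(w_s-\Delta\nabla_s)\|^2\le2\Delta^2\Gamma,\tag{3}$$
$$\frac2m\sum_{i=1}^m\big(p_i(t)-p_i(s)\big)^2\le\min\big\{\Delta\Gamma,\ 3(L(w_s)-L(w_t))\big\}.\tag{4}$$

**Proof.** Integrating the Hessian along one step gives $\nabla_{u+1}=A_u\nabla_u$ with $I/2\preceq A_u\preceq I$. Hence $G_{u+1}\le G_u$, and by convexity
$$L(w_u)-L(w_{u+1})\ge h\,\nabla_{u+1}\cdot\nabla_u\ge h\max\{G_{u+1},G_u/2\}.\tag{5}$$
Summing proves the first two bounds in (2). The third follows from $\|w_t\|^2\le ht\cdot h\sum_{u<t}G_u$.

Write $w_s-w_t=\Delta\bar\nabla$, where $\bar\nabla$ is the average of $\nabla_s,\dots,\nabla_{t-1}$. Then $\|\bar\nabla\|^2\le G_s$. By (5) and convexity at $w_s$,
$$\Delta G_t\le L(w_s)-L(w_t)\le\Delta\,\nabla_s\cdot\bar\nabla\le\Delta G_s.\tag{6}$$
Thus $\|\bar\nabla-\nabla_s\|^2\le2G_s-2G_t$, which is (3).

Let $D(w,w')=L(w)-L(w')-\nabla L(w')\cdot(w-w')$. The corresponding divergence of $\ell$ at $(r,r')$ is the relative entropy between Bernoulli laws with means $\sigma(r')$ and $\sigma(r)$. By Pinsker's and Jensen's inequalities, the left side of (4) is at most both $D(w_t,w_s)$ and $D(w_s,w_t)$. Equation (6) gives $D(w_t,w_s)\le\Delta\Gamma$. Finally, $|\nabla_t\cdot\nabla_u|\le G_u$ for $u\le t$, so (5) gives
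$$D(w_s,w_t)\le L(w_s)-L(w_t)+h\sum_{u=s}^{t-1}G_u\le3\big(L(w_s)-L(w_t)\big).\qquad\blacksquare$$

### A.2 Proof of Proposition 3.1

The condition $P_1>P_2$ means $\|b_1\|>\|b_2\|$. Put $e_t=(b_1-b_2)\cdot w_t$ and $\phi_i=\sigma(-b_i\cdot w_t)$. Then
$$e_{t+1}=e_t+\tfrac h2\Big[\phi_1\big(\|b_1\|^2-\|b_2\|^2\big)+(\phi_2-\phi_1)(b_1-b_2)\cdot b_2\Big].$$
We have $|\phi_2-\phi_1|\le|e_t|/4$ and $|(b_1-b_2)\cdot b_2|\le2$. Hence $e_t\ge0$ implies $e_{t+1}>(1-h/4)e_t\ge0$. Since $e_0=0$, the claim follows. $\blacksquare$

### A.3 Proof of Theorem 4.2

Call $t_0,\dots,t_N$ the *marked* steps, and put $\bar m=m/k$. For $p=(p_1,\dots,p_k)$, use the norm $|p|=\|p\|/\sqrt k$. As a function of $w$, the vector $p$ is $\sqrt\rho/4$-Lipschitz, because
$$|p(w)-p(w')|^2\le\frac1{16k}\sum_{i\le k}\mathbb E_i\big(z\cdot(w-w')\big)^2.$$

If $ht<\varepsilon^2/\rho$, then (2) gives $|p(t)-p(0)|<\varepsilon/2$. So at most one marked step is this early. Divide the later steps into blocks
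$$\{t:\theta_i\le ht<2\theta_i\},\qquad\theta_i=2^i\varepsilon^2/\rho,\quad i\ge0,$$
and let $n_i$ be the number of marked steps in block $i$. Then $N\le\sum_in_i$.

Define $G(\theta)=G_{\lceil\theta/h\rceil}$. By (2), $G(\theta)\le1/\theta$ and $\int_0^\infty G\le1$. For any family of non-overlapping intervals within block $i$, the quantities in Lemma A.1 satisfy
$$\sum\Delta\le\theta_i,\qquad\sum\Gamma\le G(\theta_i).\tag{7}$$

**The cube-root bound.** Let $J=\lfloor4/\varepsilon^2\rfloor+1$. We claim that an interval $[s,t]$ spanning $J+1$ consecutive marked steps satisfies
$$2\rho\Delta^2\Gamma>\varepsilon^2.\tag{8}$$
Suppose not. By (3), each marked $w_u$ in the interval is within $\varepsilon/\sqrt\rho$ of the point $w_s-h(u-s)\nabla_s$. Replacing $w_u$ by that point changes $p$ by at most $\varepsilon/4$. We obtain $J+1$ points in order on a line, at which consecutive values of $p$ differ by at least $\varepsilon/2$.

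Along a line, each $\sigma(z\cdot w)$ is monotone, so each $p_i$ has total variation at most one. The squared increments of $p$ therefore sum to at most one. This gives $J\varepsilon^2/4\le1$, a contradiction.

Block $i$ contains $K_i=\lfloor(n_i-1)/J\rfloor$ non-overlapping intervals of this kind when $n_i\ge1$. Hölder's inequality with (7) and (8) gives
$$K_i\Big(\frac{\varepsilon^2}{2\rho}\Big)^{1/3}\le\sum\Delta^{2/3}\Gamma^{1/3}\le\theta_i^{2/3}G(\theta_i)^{1/3}\le\theta_i^{1/3}.$$
Hence $n_i\le J(1+2^{(i+1)/3})$. Summing, for every $X>0$,
$$\sum_{i:\ \rho\theta_i\le X}n_i=O_\varepsilon(X^{1/3}).\tag{9}$$
In particular, $N=O_\varepsilon((\rho\tau)^{1/3})$.

**The linear bound.** Summing (4) over consecutive marked steps gives $2N\varepsilon^2/\bar m\le3\log2$. Thus $N\le2\bar m/\varepsilon^2$.

**The intermediate bound.** By (4), consecutive marked steps satisfy $\Delta\Gamma\ge2\varepsilon^2/\bar m$. Cauchy–Schwarz and (7) give
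$$n_i\le1+\varepsilon^{-1}\sqrt{\bar m\,\theta_iG(\theta_i)/2}.$$
Moreover, $\sum_i\theta_iG(\theta_i)\le2\sum_i\int_{\theta_i/2}^{\theta_i}G\le2$. Any $S$ blocks therefore contain at most $S+\sqrt{\bar mS}/\varepsilon$ marked steps.

Apply (9) with $X=\bar m^{3/2}$. The remaining nonempty blocks number $S\le3\log(2+\rho\tau/\bar m^{3/2})$, and
$$N=O_\varepsilon\big(\sqrt{\bar m}+S+\sqrt{\bar mS}\big).$$
If $S\le\bar m$, then $S\le\sqrt{\bar mS}$. Otherwise, the linear bound gives $N\le2\sqrt{\bar mS}/\varepsilon^2$. In both cases $N=O_\varepsilon\big(\sqrt{\bar m\log(2+\rho\tau/\bar m^{3/2})}\big)$. $\blacksquare$

### A.4 Proof of Theorem 4.3

We first prove a version with explicit parameters.

**Lemma A.2.** *There is $C_1=C_1(R,\varepsilon)\ge2$ such that the conclusions of Theorem 4.3 hold for $N\le n\nu$ points whenever the positive integers $n,\nu$ satisfy*
$$m\ge C_1\kappa d\,n^2\nu,\qquad\tau\ge d\,n^3e^{C_1\nu}.\tag{10}$$

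**Proof.** Pad the list of points so that $N=n\nu$. Prompts and responses no longer appear, so we reuse the letters $x$ and $y$ for coordinates.

**Constants.** Set
$$\gamma=\frac1{4R},\qquad\psi(y)=\gamma\tanh(\gamma y/2),\qquad\delta=\frac{\varepsilon\,\psi'(R+1)}4\le\frac\gamma{32}\le\frac1{128}.$$
Then $\psi(8R)>3\gamma/4$, and for $|y|\le R$,
$$|\psi(y)|\le\gamma/8,\qquad|\psi(y\pm\varepsilon)-\psi(y)|\ge4\delta.\tag{11}$$
Choose an integer $\Lambda\ge16$ with
$$2\sum_{i\ge0}e^{1-\Lambda(i+1/4)/8}\le\delta.\tag{12}$$
Let $K$ be a sufficiently large constant depending on $R$ and $\varepsilon$. The constant $C_1$ is chosen after $K$. Define
$$S=400(\nu+1),\qquad U=\Lambda dn^2S,\qquad q=\Big\lfloor\frac m{6200\,U}\Big\rfloor,\qquad\omega=\frac qm,$$
$$\xi=\delta e^{-S},\qquad\tau_*=Kdn^3S^4,\qquad\alpha=\frac{12400\,S}{\sqrt{\tau_*}}.$$
For large $C_1$, condition (10) gives $q\ge\kappa/\delta$. In particular $q\ge1$, so $\omega U\ge1/12400$.

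**The dataset.** Write the parameter vector as $w=(y,\ a/\alpha,\ v/\alpha,\ x\sqrt{\tau_*})$, with $y\in\mathbb R^d$. Define
$$f(\theta)=xe^{-\theta}+a\theta-v.$$
Call an integer $j$ *live* if $400bn<j\le400bn+n$ for some $b\in\{1,\dots,\nu\}$. Assign the $n\nu$ prescribed points to the live integers in order.

For live $j$, let $F_j\in\mathbb R^d$ be $\psi$ applied coordinatewise to the assigned point. Set $F_j=0$ for all other $j$, and put $u_j=F_j-F_{j+1}$. Thus $\|F_j\|_\infty\le\gamma/8$ and $\|u_j\|_\infty\le\gamma/4$.

A noiseless behavior is specified by its margin, which is a linear function of $w$. We add the following behaviors, where $1\le l\le d$.

| Type | Margin | Copies |
|---|---|---|
| Helper $(j,l)$, $0\le j\le nS$ | $r_{jl}=\Lambda nf(j/n)+u_{jl}y_l$ | $q$ |
| Anchor $(l,\pm)$ | $\pm\gamma y_l+\xi x$ | $q$ |
| Driver | $v/(2S)+\xi x$ | $80Uq$ |
| Positive pin | $a+\xi x$ | $2000Uq$ |
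| Negative pin | $-a+\xi x$ | $1000Uq$ |
| Filler | $\xi x$ | all remaining |

The first five rows use at most $3100Uq\le m/2\le m-k$ behaviors. The first $d$ coordinates of each added vector have norm at most $1/4$. Each of its last three coordinates has absolute value at most $\Lambda nS\alpha\le12400\Lambda/\sqrt K\le1/2$. So all added vectors have norm at most one.

The first $d$ coordinates of the added vectors sum to zero, because the anchors cancel and $\sum_ju_j=F_0-F_{nS+1}=0$. This proves conclusion 2.

Every added margin has a strictly positive coefficient of $x$. Taking a separating $y$, $a=v=0$ and $x$ large proves conclusion 3.

It remains to prove conclusion 1. Each step moves $w$ by at most $2$. The coordinate $x$ is nondecreasing and rises by at most $1$ per step. Define:

- $t_*=\lceil\tau_*/h\rceil$;
- $t'$, the first step with $x\ge e^{200}$;
- $t''$, the first step with $x\ge e^{S-200}$.

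Step 2 will show that $t'$ and $t''$ are finite. By (2), $x\le2$ at step $t_*$, so $t_*<t'<t''$. For $t\le t''$ we have $x\le e^{S-199}$ and $0\le\xi x\le\delta$.

**Step 1: the first $d$ coordinates stay bounded.** For $t\le t''$, the update of $y_l$ is
$$y_l\leftarrow y_l+h\omega\big(\Psi_l(y_l)-\psi(y_l)+e\big),\qquad|e|\le2\delta,\tag{13}$$
where the helpers contribute
$$\Psi_l(y_l)=\sum_ju_{jl}\,\sigma\big(-\Lambda nf(j/n)-u_{jl}y_l\big).$$
Indeed, the anchors contribute $-\psi(y_l)$ with error at most $\gamma\xi x/2\le\delta$. The given behaviors contribute at most $\kappa/q\le\delta$ in absolute value.

Since $x\ge0$, the function $f$ is convex. The sequence $\phi_j=\sigma(-\Lambda nf(j/n))$ is therefore unimodal and has total variation at most $2$. Summation by parts gives
$$|\Psi_l(0)|=\Big|\sum_{j=1}^{nS}F_{jl}(\phi_j-\phi_{j-1})\Big|\le\gamma/4.$$
The function $\Psi_l$ is nonincreasing. Hence (13) decreases $y_l$ whenever $y_l\ge8R$, and increases it whenever $y_l\le-8R$. It follows that for $t\le t''$,
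$$|y_l|\le8R+2\le10R,\qquad|u_{jl}y_l|\le1.\tag{14}$$

**Step 2: the driver controls the number of active helpers.** Let $t_*\le t\le t''$, and put
$$Q=\frac1{dn}\sum_{j,l}\sigma(-r_{jl}).$$
By (2), both $|\partial_aL|$ and $|\partial_vL|$ are at most $1/(\alpha\sqrt{\tau_*})\le\omega U/S$. Since
$$-\partial_vL=\frac{\omega U}S\Big(40\,\sigma\big(-\tfrac v{2S}-\xi x\big)-Q\Big),$$
we obtain
$$\Big|Q-40\,\sigma\big(-\tfrac v{2S}-\xi x\big)\Big|\le1.\tag{15}$$
In particular, $Q\le41$.

The helpers contribute between $0$ and $\omega UQ$ to $-\partial_aL$. The pins contribute $1000\,\omega U(2-3\sigma(a)+e')$, with $|e'|\le3\delta/4$. Hence $|2-3\sigma(a)|<0.05$, which implies
$$1/2\le a\le1.$$

By (14), a grid point $j/n$ with $f(j/n)\le0$ has $\sigma(-r_{jl})\ge1/4$ for every $l$. There are thus at most $4nQ\le164n$ such points. An interval of length $W$ in $[0,S]$ contains at least $nW-1$ grid points. So the interval $I=\{\theta:f(\theta)\le0\}$ satisfies
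$$|I\cap[0,S]|\le165.\tag{16}$$

If $v>2S$, then $f\le1+S-v<0$ on $[S-198,S]$, contradicting (16). Therefore $v\le2S$, and (15) gives $Q\ge9$.

Consequently, each step in this range increases $x$ by
$$-\frac h{\tau_*}\partial_xL\ \ge\ \frac h{\tau_*}\cdot\frac{\omega UQ}S\,e^{-S}\ \ge\ \frac{h\,e^{-S}}{1400\,S\tau_*}.$$
Thus $ht''\le\tau_*+4+1400\,Se^{2S}\tau_*$. For large $C_1$ this is at most $dn^3e^{C_1\nu}$, and (10) gives $t''\le T$.

**Step 3: the active helpers form a slowly moving window.** Let $t'\le t\le t''$. The minimizer of $f$ is $\theta^*=\log(x/a)$, which lies in $[200,S-198]$. If $I$ is nonempty, it contains $\theta^*$. By (16), $I$ therefore lies within $[0,S]$ and has length $W\le165$.

We next bound $W$ from below. Let $I'=I\cup[\theta^*-1,\theta^*+1]$. Since $f'(\theta)=a(1-e^{\theta^*-\theta})$, we have $f(\theta)\ge\operatorname{dist}(\theta,I')/4$ outside $I'$. Using (14), for every $l$,
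$$\sum_j\sigma(-r_{jl})\le(n|I'|+1)+2+2\sum_{i\ge1}e^{1-\Lambda i/4}\le n|I'|+4.$$
So $9\le Q\le W+6$. Hence $I=[\theta_-,\theta_+]$ with $3\le W\le165$.

The equality $f(\theta_-)=f(\theta_+)$ yields
$$xe^{-\theta_-}=\frac{aW}{1-e^{-W}}\ge3a,\qquad xe^{-\theta_+}=\frac{aW}{e^W-1}\le\frac a2.$$
Thus $f'\le-1$ to the left of $\theta_-$, and $f'\ge1/4$ to the right of $\theta_+$. Also, $f(\theta_-+s)\le as-3a(1-e^{-s})\le-s/4$ for $0\le s\le1$. Together with $W\le165$, these facts give
$$\begin{aligned}
f(\theta)&\ge\theta_--\theta&&\text{if }\theta\le\theta_-,\\
f(\theta)&\le-(\theta-\theta_-)/4&&\text{if }\theta_-\le\theta\le\theta_-+1,\\
f(\theta)&\ge(\theta-\theta_-)/8&&\text{if }\theta\ge\theta_-+399.
\end{aligned}\tag{17}$$

By (2), one step changes each of $a,v,x$ by at most $\alpha h/\sqrt{\tau_*}$. It therefore changes $f$ on $[0,S]$ by at most $2S\alpha h/\sqrt{\tau_*}$. Evaluate the functions $f$ of two consecutive steps at the smaller of their two values of $\theta_-$. One of them vanishes there, and the first line of (17) applies to the other. Hence $n\theta_-$ changes per step by at most
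$$\zeta=2nS\alpha h/\sqrt{\tau_*}=24800\,nS^2h/\tau_*.$$

At step $t'$ we have $\theta_-\le\theta^*\le202$. At step $t''$ we have $\theta_-\ge\theta^*-165\ge400\nu+35$. So $n\theta_-$ passes every live integer.

**Step 4: each prescribed point is visited.** Put $H=\lceil11R/(h\omega\delta)\rceil$. Since $1/\omega\le12400\,\Lambda dn^2S$, a large enough $K$ ensures $(H+1)\zeta\le1/2$.

Fix a live $j$ in group $b$. Let $s_j+1$ be the first step after $t'$ at which $n\theta_->j-\frac14$. By the speed bound, $s_j-H>t'$, and
$$n\theta_-\in\big[j-\tfrac34,\ j-\tfrac14\big]\qquad\text{for }s_j-H\le t\le s_j.$$
The steps $s_j$ increase strictly with $j$ and are at most $T$.

Consider a step in this range. Every index $i$ with $u_i\ne0$ has $i/n\in[400b',400b'+1]$ for some group $b'$, so $i/n$ falls under one of the three cases of (17). Thus $|nf(i/n)|\ge|i-n\theta_-|/8$, and $f(i/n)$ is negative exactly when $j\le i\le400bn+n$.

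By (14), $\sigma(-r_{il})$ differs from the indicator of this range of indices by at most $e^{1-\Lambda|i-n\theta_-|/8}$. The vectors $u_i$ in the range sum to $F_j$. Hence (12) gives
$$|\Psi_l(y_l)-F_{jl}|\le\delta.$$

Let $y^*$ be the $l$-th coordinate of the point assigned to $j$. Equation (13) becomes
$$y_l\leftarrow y_l+h\omega\big(\psi(y^*)-\psi(y_l)+e\big),\qquad|e|\le3\delta.$$
By (11), $y_l$ falls by at least $h\omega\delta$ whenever $y_l>y^*+\varepsilon$. The map $y\mapsto y-h\omega\psi(y)$ is increasing, so (11) also shows that $y_l\le y^*+\varepsilon$ persists once it holds. The same argument applies from below.

Initially $|y_l-y^*|\le11R$. After $H$ updates, at step $s_j$, we therefore have $|y_l-y^*|\le\varepsilon$ for every $l$. This proves conclusion 1 and the lemma. $\blacksquare$

**Choice of $n$ and $\nu$.** Put $\bar m=m/(\kappa d)$, $\bar\tau=\tau/d$, and
$$\lambda=\min\{\log(2+\bar\tau/\bar m^{3/2}),\ \bar m\}.$$
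Then $\Phi:=\Phi(\bar m,\bar\tau)=\min\{\bar\tau^{1/3},\sqrt{\bar m\lambda}\}$, and by assumption $c\Phi\ge1$.

If $\lambda<2C_1$, take $\nu=1$ and
$$n=\Big\lfloor\min\big\{\sqrt{\bar m/C_1},\ (\bar\tau e^{-C_1})^{1/3}\big\}\Big\rfloor.$$
The minimum is at least a constant multiple of $\Phi$. For small enough $c$, we thus have $n\ge c\Phi\ge1$, and (10) holds.

If $\lambda\ge2C_1$, take $\nu=\lfloor\lambda/C_1\rfloor$ and $n=\lfloor\sqrt{\bar m/(C_1\nu)}\rfloor$. Then $n\ge1$, because $C_1\nu\le\lambda\le\bar m$. Moreover,
$$n^3\le\bar m^{3/2}/2,\qquad e^{C_1\nu}\le2+\bar\tau/\bar m^{3/2}\le2\bar\tau/\bar m^{3/2}.$$
So (10) holds, and $n\nu\ge\sqrt{\bar m\lambda}/(3C_1)\ge c\Phi$ for small enough $c$.

In both cases Lemma A.2 applies, which proves Theorem 4.3. $\blacksquare$

### A.5 Proofs of Theorem 4.1 and Corollary 4.4

**Theorem 4.1.** In a reversal, $p_1-p_2$ changes by at least $2\varepsilon$. The mean squared change of $p_1$ and $p_2$ is then at least $\varepsilon^2$. Theorem 4.2 with $k=2$ and $\rho=1$ gives
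$$N^*\le C_\varepsilon\Phi(m/2,\tau)\le C_\varepsilon\Phi(m,\tau).$$

For the lower bound, identify the span of $b_1,b_2$ with $\mathbb R^2$. Choose $w^*$ such that
$$b_1\cdot w^*=-\,b_2\cdot w^*=2+\log\frac{1+\varepsilon}{1-\varepsilon}.$$
Within distance $1$ of $\pm w^*$ in the maximum norm, we have $\pm(p_1-p_2)\ge\varepsilon$.

Apply Theorem 4.3 with $k=d=\kappa=2$, accuracy $1$, $R=\max\{1,\|w^*\|_\infty\}$, and points alternating between $w^*$ and $-w^*$. Since $\Phi(m/4,\tau/2)\ge\Phi(m,\tau)/4$, we may use $\lfloor c\,\Phi(m,\tau)\rfloor$ points for a suitable $c\le1/4$. If this number is zero, the bound is trivial. Otherwise $m\ge4$, as required, and the run has at least $c\,\Phi(m,\tau)-2$ reversals. Conclusions 2 and 3 of Theorem 4.3 give the remaining claims. $\blacksquare$

**Corollary 4.4.** Use $b_1,\dots,b_k$ as coordinates, so that $d=k$ and $\kappa=1$. Let $w^{(j)}$ have coordinate $6$ on $A_j$ and $-6$ elsewhere. Apply Theorem 4.3 with accuracy $1$, noting that $\sigma(5)>0.99$. Taking $c\le1/2$ ensures $m\ge2k$. For the converse, apply Theorem 4.2 with $\rho=1/k$ and $\varepsilon=0.49$. $\blacksquare$

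### A.6 Proof of Proposition 4.5

Let $\Sigma=\frac1m\sum_i\mathbb E_izz^\top$, so that $\bar b\bar b^\top\preceq\Sigma\preceq I$. Then $\bar b$ lies in the range of $\Sigma$, and $\bar b^\top\Sigma^+\bar b\le1$. The iterates are
$$w_t=2\Sigma^+\big(I-(I-h\Sigma/4)^t\big)\bar b.$$
This formula defines an entire function of $t$.

For an eigenvalue $\lambda\in(0,1]$ of $\Sigma$ and $\operatorname{Re}t\ge0$,
$$|1-(1-h\lambda/4)^t|\le\min\{2,\ h\lambda|t|/2\}\le\sqrt{h\lambda|t|}.$$
Thus $E(t)=(b_1-b_2)\cdot w_t$ satisfies $|E(t)|\le4\sqrt{h|t|}$ on this half-plane.

At the steps $t_j$ witnessing the reversals, $E$ alternates in sign and $|E(t_j)|\ge4\varepsilon$. In particular, $ht_j\ge\varepsilon^2$. Apply Jensen's formula to the disc with center $t_j$ and radius $t_j$. It shows that $E$ has at most $\log_2(\sqrt{2\tau}/\varepsilon)$ zeros within distance $t_j/2$ of $t_j$.

The interval $[t_j,3t_j/2]$ therefore contains at most $1+\log_2(\sqrt{2\tau}/\varepsilon)$ witnessing steps. Choosing such intervals greedily covers all witnessing steps with at most $1+\log_{3/2}(\tau/\varepsilon^2)$ intervals. The product of these two bounds proves the claim. $\blacksquare$
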